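\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\AAA}{\mathcal A}
\newcommand{\DDD}{\mathcal D}
\newcommand{\HHH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\error}{\mathrm{error}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\View}{\mathrm{View}}
\newcommand{\bdelta}{\boldsymbol{\delta}}

\title{Private Everlasting Robust-Prediction\\ with Almost-Linear Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private everlasting predictor is trained on a finite sample and then labels an unending stream of queries, while protecting both the sample and the queries. Stemmer [2024] required such predictors to withstand adversarial queries, and obtained sample complexity linear in the VC dimension for axis-aligned rectangles and for decision-stumps. For general classes, the best known bound has remained quadratic, with or without robustness. We show that almost-linear sample complexity is achievable for {\em every} class. Suppressing logarithmic factors, for every class of VC dimension $d$ and every constant $k$ we obtain:
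\begin{itemize}
\item {\bf Robust prediction.} A truly everlasting predictor using $d^{1+1/k}/(\alpha^2\gamma\eps^2)$ examples, where $\alpha$ is the error, $\eps$ is the privacy parameter, and $\gamma$ is the fraction of legitimate queries. The previous bound was $d^2/(\alpha^2\gamma\eps^2)$. Letting $k$ grow gives $d^{1+o(1)}$, so the exponent of $d$ is optimal.
\item {\bf Non-robust prediction.} If all queries are legitimate, then $(d/\alpha)^{1+1/k}/\eps^2$ examples suffice. In terms of $d$, this also improves on the $d^{1.5}$ bound known when the queries need no protection.
\end{itemize}
The main tool is a form of individual privacy accounting for black-box functions of the data, in which privacy budgets are assigned to small {\em sets} of points.
\end{abstract}

\section{Introduction}

A {\em private learner} \cite{KLNRS} is a PAC learner whose output hides the presence of any one training example, in the following sense.

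\begin{definition}[\cite{DMNS}]
A randomized algorithm $\AAA$ is {\em $(\eps,\delta)$-differentially private (DP)} if $\Pr[\AAA(S)\in F]\le e^{\eps}\Pr[\AAA(S')\in F]+\delta$ for all events $F$ and all datasets $S,S'$ that differ by the insertion or deletion of one entry.
\end{definition}

Some classes of VC dimension one, such as thresholds over the reals, have no private learner \cite{BNSV,ABLMM}. Dwork and Feldman \cite{DF} suggested keeping the hypothesis secret and releasing only its predictions. For a class of VC dimension $d$, about $d\sqrt T$ examples then suffice to answer $T$ queries \cite{DF,BTT}. Naor, Nissim, Stemmer, and Yan \cite{NNSY} removed the bound on the number of queries by recycling queries as training data. In their model, {\em private everlasting prediction (PEP)}, the queries must therefore be protected as well. They constructed a PEP for every class using $\approx d^2/(\alpha\eps^2)$ examples, where $\alpha$ is the error, and asked whether the dependence on $d$ can be made linear. (Throughout the introduction, $\approx$ hides polylogarithmic factors.)

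Stemmer \cite{Ste} strengthened the model in two ways. A {\em robust} predictor, or {\em PERP}, has to stay accurate when just a $\gamma$ fraction of the queries come from the underlying distribution and an adversary picks the rest. A {\em truly everlasting} predictor gives round $i$ its own privacy parameter $\bdelta(i)$, where $\sum_i\bdelta(i)$ is small. He proved the following.

\begin{theorem}[\cite{Ste}, informal]\label{thm:old}
Axis-aligned rectangles and decision-stumps have efficient, truly everlasting PERPs with sample complexity $\approx\frac{d}{\alpha\eps^2}$, where $d$ is the VC dimension. The dependence on $1/\gamma$ is polylogarithmic.
\end{theorem}

These constructions store the points lying next to each face of the target concept, and so they are tied to the geometry of the two classes. For a general class, \cite{Ste} adapted the algorithm of \cite{NNSY} to get a PERP with sample complexity $\approx d^2/(\alpha^2\gamma\eps^2)$.

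To our knowledge, no subquadratic bound was known for general classes, even for $\gamma=1$; see the comparison in \cite{Yan}. The known bounds remain superlinear when the queries are {\em not} protected. In that setting, Nandi and Bassily \cite{NB} use $\approx d^{1.5}$ examples for random queries, and Yan \cite{Yan} uses $\approx d^{3.5}\log^{3.5}T$ examples for $T$ queries fixed in advance. Yan also handles adaptive queries in the special case of halfspaces, with $\approx d^{5.5}\log T$ examples.

\subsection{Our Contributions}

We show that the linear dependence on the dimension in Theorem~\ref{thm:old} extends to all concept classes, up to a factor of $d^{o(1)}$.

\begin{theorem}[informal]\label{thm:intro}
For every constant $k$, every class of VC dimension $d$ has a truly everlasting PERP with sample complexity
$$\approx\frac{d^{1+1/k}}{\alpha^2\gamma\eps^2}.$$
For $\gamma=1$, the sample complexity is $\approx(d/\alpha)^{1+1/k}/\eps^2$. If $k$ is chosen as a function of $d$ and the other parameters are fixed, it is $d^{1+O(1/\log\log d)}$.
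\end{theorem}

The formal statement is Theorem~\ref{thm:main}. The first hypothesis of a predictor already solves the PAC learning problem, so $\Omega(d/\alpha)$ examples are necessary \cite{EHKV}. Theorem~\ref{thm:intro} thus determines the exponent of $d$, and answers the question of \cite{NNSY} up to the $d^{o(1)}$ factor. Compared with the generic bound of \cite{Ste}, it saves a factor of $d^{1-1/k}$ and keeps the same powers of $\alpha,\gamma,\eps$.

Like the earlier generic constructions, ours is not computationally efficient. For rectangles and stumps themselves, Theorem~\ref{thm:old} remains the better choice, notably in its dependence on $\gamma$. We leave open whether polylogarithmic dependence on $1/\gamma$ is possible for all classes, and whether $d^{o(1)}$ can be replaced with a polylogarithmic factor.

\paragraph{A bounded number of queries.}
One phase of our algorithm answers $T$ adaptively chosen queries using $\approx(\sqrt{dT}+dT^{1/(k+1)})/(\alpha\eps)$ examples, with privacy for the training set (Remark~\ref{rem:finite}). This improves on the $d\sqrt T$ bound mentioned above.

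\paragraph{Techniques and their origins.}
Earlier generic predictors use sample-and-aggregate \cite{NRS}, that is, a vote among hypotheses trained on disjoint parts of the data. We vote among overlapping subsamples instead, which makes the influence of an {\em average} point much smaller. Blanc \cite{Blanc} exploited this kind of average stability in adaptive data analysis, without obtaining DP. A known route from average to worst-case guarantees is to drop each point once its individual privacy budget runs out \cite{KMS,FZ}; deletions were also used to learn rectangles in \cite{SS}. In our setting, the influence of a point depends arbitrarily on the other points, so dropping it may expose them. What is new here is a hierarchy of budgets for {\em sets} of points, together with a way to drop a set while keeping its members. The latter rests on Shearer's analysis of the local lemma \cite{Shearer,ScottSokal}. The outer loop of our predictor follows \cite{NNSY}, and its relabeling step is due to Beimel, Nissim, and Stemmer \cite{BNS}.

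\section{Preliminaries}

\paragraph{Notation.}
A dataset is a finite list. We treat its entries as distinct {\em points}, even if their values coincide, and write $S+z$ and $S-z$ for insertion and deletion. For distributions $P,P'$, the notation $P\approx_{(\eps,\delta)}P'$ means that $P(F)\le e^\eps P'(F)+\delta$ and $P'(F)\le e^\eps P(F)+\delta$ for all $F$. We use post-processing and basic adaptive composition, under which the parameters add up. Throughout, $C$ is a class of functions $X\to\{0,1\}$ with VC dimension $d\ge1$, satisfying the usual measurability conditions, and $\alpha,\beta,\gamma,\eps,\delta\in(0,1]$. For a possibly randomized hypothesis $h$, let $\error_\DDD(c,h)=\Pr[h(x)\ne c(x)]$, over $x\sim\DDD$ and the coins of $h$.

\subsection{Preliminaries from private prediction}

We use the model of \cite{NNSY} as formulated and extended in \cite{Ste}. A {\em prediction oracle} receives a labeled dataset and chooses a possibly randomized hypothesis $h_0$. In round $i\ge1$ it receives $x_i\in X$, returns $h_{i-1}(x_i)$, and chooses $h_i$. It may also receive $\bot$, meaning that the round has no query.

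\begin{definition}[Utility \cite{Ste}]\label{def:utility}
A prediction oracle is an {\em $(\alpha,\beta,\gamma,n)$-everlasting robust predictor} for $C$ if the following holds for all $c\in C$, all distributions $\DDD$, and all adversaries. The training set consists of $n$ independent samples from $\DDD$, labeled by $c$. Independently in every round, with probability $\gamma$ the query is {\em legitimate}, that is, a fresh sample from $\DDD$. Otherwise the adversary chooses it, knowing all earlier inputs and outputs. Then, with probability at least $1-\beta$, we have $\error_\DDD(c,h_i)\le\alpha$ for all $i\ge0$.
\end{definition}

Privacy is defined by a game with a secret bit $b$ and an arbitrary finite number of rounds. The adversary supplies the training set and adaptively chosen queries, and sees the predictions. It may pose one {\em challenge}, in a round $i^*$ of its adaptive choice. A challenge in round $0$ consists of training sets $S^0,S^1$ that differ by one insertion, of which the oracle gets $S^b$. A challenge in a later round consists of a query $x$. The oracle gets $x$ if $b=1$ and $\bot$ if $b=0$, and the prediction of this round is withheld from the adversary. Let $\View^b$ consist of the adversary's coins and the predictions it sees.

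\begin{definition}[Privacy \cite{Ste}]\label{def:privacy}
A prediction oracle is {\em $(\eps,\bdelta)$-private} if for every adversary, every $i\ge0$, every event $F$, and both values of $b$,
$$\Pr[\View^b\in F\text{ and }i^*=i]\le e^\eps\Pr[\View^{1-b}\in F\text{ and }i^*=i]+\bdelta(i).$$
A {\em truly everlasting $(\alpha,\beta,\gamma,\eps,\delta,n)$-PERP} is an oracle that satisfies Definition~\ref{def:utility} and is $(\eps,\bdelta)$-private for some $\bdelta$ with $\sum_i\bdelta(i)\le\delta$.
\end{definition}

Summing over $i$ shows that such an oracle also satisfies $\View^0\approx_{(\eps,\delta)}\View^1$.

\section{Private Voting over Overlapping Subsamples}

This section presents \texttt{RetireVote}, the algorithm that answers queries within one phase of our predictor.

\subsection{Additional preliminaries}

\paragraph{Generalization.}
By Sauer's lemma, $C$ induces at most $(N+1)^d$ labelings of $N$ points. Call a dataset $I$ {\em $\alpha$-representative} for $\DDD$ if any two concepts $c,c'\in C$ that disagree on at most $2\alpha|I|$ points of $I$ satisfy $\error_\DDD(c,c')\le20\alpha$. The following is the standard generalization bound, applied to symmetric differences of concepts.

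\begin{fact}[\cite{BEHW}]\label{fact:vc}
There is an absolute constant $K_0$ such that, for $\alpha\le1/20$, an i.i.d.\ sample from $\DDD$ of size at least $\frac{K_0}{\alpha}(d\ln\frac1\alpha+\ln\frac1\beta)$ is $\alpha$-representative with probability at least $1-\beta$.
\end{fact}

\paragraph{Composition with adaptive costs.}
Let $\varphi(a)=1/(1+e^{-a})$. Consider two random processes $P^0,P^1$ that generate a sequence of bounded length. After any given prefix, either both stop, or both take a step of the same one of two types, with parameters determined by the prefix:
\begin{itemize}
\item $P^b$ draws from $\mathcal N(\mu^b,\sigma^2)$. The {\em cost} of this step is $(\mu^0-\mu^1)^2/\sigma^2$.
\item $P^b$ draws a bit with mean $\varphi(a^b)$. The {\em cost} of this step is $\varphi(a^1)(a^0-a^1)^2$.
\end{itemize}
The next lemma is an instance of the R\'enyi filter argument of \cite{FZ}.

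\begin{lemma}\label{lem:filter}
Let $L\ge1$ and $0<\eps\le1$. Suppose that along every sequence the total cost is at most $\eps^2/(12L)$, and that all bits have $|a^0-a^1|\le\eps/(2L)$. Then $P^0\approx_{(\eps,e^{-L/2})}P^1$.
\end{lemma}

\begin{proof}
Let $\nu=L/\eps\ge1$ and $s\in\{\nu+1,-\nu\}$. We claim that under $P^1$, the $s$th moment of the likelihood ratio $dP^0/dP^1$ of a single step is at most $\exp(6\nu^2\cdot\text{cost})$. For a Gaussian step, this moment equals $\exp(\frac12\nu(\nu+1)\cdot\text{cost})$. For a bit, let $\psi(a)=\ln(1+e^a)$ and $\rho(u)=\psi(a^1+u)-\psi(a^1)-u\varphi(a^1)$. Since $\psi'=\varphi$ and $0\le\psi''(a^1+u)\le e^{|u|}\varphi(a^1)$, we have $0\le\rho(u)\le\frac e2u^2\varphi(a^1)$ for $|u|\le1$. The moment equals $\exp(\rho(su)-s\rho(u))$ at $u=a^0-a^1$. As $|su|\le1$, the claim follows.

Let $\Lambda$ be the likelihood ratio of the sequence generated so far. By the claim, $\Lambda^s\exp(-6\nu^2\cdot\text{cost so far})$ is a supermartingale under $P^1$. Hence the final ratio satisfies $\E_{P^1}[\Lambda^s]\le e^{L/2}$. That is, $\E_{P^0}[\Lambda^\nu]$ and $\E_{P^1}[\Lambda^{-\nu}]$ are both at most $e^{L/2}$. By Markov's inequality, $P^0[\Lambda>e^\eps]$ and $P^1[\Lambda<e^{-\eps}]$ are both at most $e^{-L/2}$.
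\end{proof}

\subsection{A simplified overview}

In this informal overview, $\alpha,\gamma,\eps$ are constants and logarithms are ignored. To last forever, a predictor holding $n$ examples should answer more than $n$ queries, since these queries become its next training set. A vote among $n/d$ disjoint parts has sensitivity $d/n$ and survives $(n/d)^2$ queries. This is why \cite{NNSY} need $n\gtrsim d^2$.

Suppose instead that $U$ contains each example independently with probability $q\approx d/n$. Let $f(U)$ be the label that a learner trained on $U$ gives to the current query, and let the vote be $\E[f(U)]$. One point can still move the vote by $q$. By Parseval's identity, however, the squared influences of {\em all} points sum to $O(q)$, rather than $nq^2$. So let us charge each point its squared influence, and {\em retire} the point when its charges reach a constant. After $T$ queries only $O(Tq)$ points have been retired. We can therefore continue until $T\approx n^2/d$, which exceeds $n$ once $n\gg d$.

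The problem is that the retirements depend on the data. Suppose that $f(U)$ indicates whether $U$ contains both $z$ and $z'$. Then $z'$ is charged only if $z$ is present, and the adversary can learn about $z$ by checking whether $z'$ has been retired. We respond by retiring the {\em pair} $\{z,z'\}$ long before either of its members. To do so, we write the vote as a multilinear polynomial in the sampling probabilities and delete all monomials containing the pair. The presence of $z$ now has little effect on the charges of $z'$, and this effect can be hidden by noise. Retirements of pairs are protected in the same way by retiring triples, and so on.

Sets of size $k+1$ receive a total charge of about $Tq^{k+1}$. If this is small, then the hierarchy can end at level $k$. For $T\approx n$, this is the condition $n\gtrsim d^{1+1/k}$. It remains to explain why the polynomial is still a meaningful vote after monomials are deleted from it.

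\subsection{Deleting monomials}

Let $S$ be a dataset and let $f$ map subsets of $S$ to $[0,1]$. Its M\"obius coefficients are $\tilde f(A)=\sum_{U\subseteq A}(-1)^{|A\setminus U|}f(U)$. Let $\HHH$ be a family of nonempty subsets of $S$, which we call {\em retired}. A set is {\em free} if it contains no member of $\HHH$. Two distinct points are {\em adjacent} if some member of $\HHH$ contains both, and the {\em degree} of $\HHH$ is the largest number of points adjacent to one point. Given $q>0$, define for every $A\subseteq S$
\begin{equation}\label{eq:G}
G_A=\sum_{A\subseteq A'\subseteq S,\ A'\text{ free}}q^{|A'|}\tilde f(A').
\end{equation}
We call $G_\emptyset$ the {\em vote}. If $\HHH$ is empty, it is the expectation of $f$ on a subsample of rate $q$. Note that $G_A=0$ whenever $A$ is not free.

The next lemma shows that for low degree the vote is still an expectation of $f$. For graphs, the distribution in question is Shearer's \cite{Shearer,ScottSokal}. For hypergraphs, the positivity of $Z_\HHH$ below also follows from sharper zero-freeness theorems \cite{GMPST,BB}. We include the short induction because we need two-sided bounds.

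\begin{lemma}\label{lem:shearer}
Let $\HHH$ have degree at most $\Delta$, where $\Delta\ge1$, and let $0<r\le1/(4\Delta)$. For every $W\subseteq S$ there is a distribution $\mu$ over subsets of $W$ such that for all $f$,
$$\E_{U\sim\mu}[f(U)]=\sum_{A\subseteq W,\ A\text{ free}}r^{|A|}\tilde f(A).$$
Moreover, if $E\subseteq W$ contains no retired singleton, then $\Pr_\mu[U\cap E=\emptyset]\le e^{-r|E|/2}$.
\end{lemma}

\begin{proof}
Let $Z_\HHH(W)=\sum_{A\subseteq W,\,A\text{ free}}(-r)^{|A|}$. For a free set $U$, the family $\HHH/U=\{B\setminus U:B\in\HHH\}$ consists of nonempty sets and has degree at most $\Delta$. We prove by induction on $|W|$, for all families of degree at most $\Delta$ at once, that $Z_\HHH(W)>0$ and that for $z\in W$,
\begin{equation}\label{eq:ratio}
\frac{Z_\HHH(W)}{Z_\HHH(W-z)}=1\ \text{ if }\{z\}\in\HHH,\qquad
\frac{Z_\HHH(W)}{Z_\HHH(W-z)}\in\left[1-2r,\,1-\frac r2\right]\ \text{ otherwise.}
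\end{equation}
We have $Z_\HHH(\emptyset)=1$, and the first case is immediate. In the second case,
$$Z_\HHH(W)=Z_\HHH(W-z)-r\,Z_{\HHH/\{z\}}(W-z).$$
Let $W_0$ consist of the points of $W-z$ that are not adjacent to $z$. The families $\HHH$ and $\HHH/\{z\}$ have the same free subsets of $W_0$. Add the at most $\Delta$ remaining points of $W-z$ one at a time. By induction, and since $(1-2r)^\Delta\ge1/2$, both $Z_\HHH(W-z)$ and $Z_{\HHH/\{z\}}(W-z)$ lie between $Z_\HHH(W_0)/2$ and $Z_\HHH(W_0)$. Their ratio is thus in $[1/2,2]$, which gives \eqref{eq:ratio} and positivity.

Expanding $\tilde f$, the coefficient of $f(U)$ in the sum in the lemma is $\mu(U)=r^{|U|}Z_{\HHH/U}(W\setminus U)>0$ if $U$ is free, and $\mu(U)=0$ otherwise. Taking $f\equiv1$ shows that these coefficients sum to $1$. Finally, if $f$ is the indicator of $U\cap E=\emptyset$, then $\tilde f(A)=(-1)^{|A|}$ for $A\subseteq E$ and $\tilde f(A)=0$ otherwise. So $\Pr_\mu[U\cap E=\emptyset]=Z_\HHH(E)\le(1-r/2)^{|E|}$ by \eqref{eq:ratio}.
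\end{proof}

The bound on the total squared influence also survives the deletions. Its proof is Parseval's identity for a biased product measure (see \cite{OD}).

\begin{lemma}\label{lem:parseval}
Let $\HHH$ have degree at most $\Delta$, where $\Delta\ge1$, and suppose that $\eta=8\Delta q\le1$. Then $G_\emptyset\in[0,1]$ and
$\sum_{A\ne\emptyset}\eta^{-|A|}G_A^2\le G_\emptyset(1-G_\emptyset)$.
\end{lemma}

\begin{proof}
Let $g(W)$ be the sum in Lemma~\ref{lem:shearer} for $r=1/(4\Delta)$, so $g(W)\in[0,1]$ for every $W\subseteq S$. Let $W$ contain each point independently with probability $s=q/r=\eta/2$, and put $\xi_z=\mathbf 1[z\in W]/s-1$. The $\xi_z$ are independent, with mean $0$ and variance $(1-s)/s\ge1/\eta$. Now
$$g(W)=\sum_{A'\subseteq S,\ A'\text{ free}}q^{|A'|}\tilde f(A')\prod_{z\in A'}(1+\xi_z)=\sum_{A\subseteq S}G_A\prod_{z\in A}\xi_z .$$
Thus $g(W)$ has mean $G_\emptyset$ and variance at least $\sum_{A\neq\emptyset}\eta^{-|A|}G_A^2$. As it takes values in $[0,1]$, its variance is at most $G_\emptyset(1-G_\emptyset)$.
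\end{proof}

\subsection{Algorithm \texttt{RetireVote}}

A query to \texttt{RetireVote} is an arbitrary function from finite multisets of examples to $[0,1]$. Call a set {\em small} if its size is between $1$ and $k$. A dataset of size at most $N$ has at most $N^k$ small subsets.

\begin{algorithm}[ht]
\caption{\texttt{RetireVote}}
{\bf Input:} Integers $k\ge2$ and $N,T\ge1$, reals $L\ge k$ and $\lambda>0$, and a dataset $S$ with $|S|\le N$.

{\bf Notation:} $\tau=2^{-k-13}L^{-4}$, \ $\theta_j=\tau^{2^{j-1}}$ for $j\in[k]$, \ $\kappa=1/\theta_k$, \ and $q=\lambda/(8\kappa^2)$.
\begin{enumerate}[itemsep=0pt]
\item Let $\HHH=\emptyset$. Give every small $B\subseteq S$ a {\em load} $M_B=0$.
\item For $t=1,\dots,T$:
\begin{enumerate}[itemsep=0pt]
\item Receive a query $f_t$. Compute the values $G_{A,t}$ by \eqref{eq:G}, using $f_t$ and the current $\HHH$.
\item Output $G_{\emptyset,t}+\mathcal N(0,\frac1{32L})$.
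\item For every small $B$, increase $M_B$ by $\sum_{A\supseteq B,\,A\text{ small}}\kappa^{|A|}G_{A,t}^2$.
\item {\em Test} every small $B\notin\HHH$: draw a uniform $u_{B,t}\in[0,1]$, and add $B$ to $\HHH$ if $u_{B,t}\le\varphi(a_{B,t})$, where $a_{B,t}=L\cdot(M_B/\theta_{|B|}-2)$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

Note that $\theta_1=\tau\ge1/\kappa$ and $\theta_{j+1}=\theta_j^2$. For the rest of this section we assume that
\begin{equation}\label{eq:standing}
\lambda\le\kappa^{-2}\qquad\text{and}\qquad T\lambda^{k+1}\le\tau,
\end{equation}
and we write $\zeta=20TN^ke^{-L/2}$ and $v_t=G_{\emptyset,t}(1-G_{\emptyset,t})$. A test of $B$ is {\em faulty} if it retires $B$ while $M_B<\theta_{|B|}$, or keeps $B$ while $M_B>3\theta_{|B|}$. Given the past, each test is faulty with probability at most $\varphi(-L)\le e^{-L}$.

\begin{lemma}\label{lem:invariant}
Suppose that no test before round $t$ is faulty. Then $\HHH$ has degree at most $\kappa$ at the start of round $t$, all loads satisfy $M_B\le4\theta_{|B|}$ at the end of round $t$, and for all $j\ge1$,
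\begin{equation}\label{eq:levels}
\sum_{|A|\ge j}\kappa^{|A|}G_{A,t}^2\le\lambda^jv_t\le\lambda^j .
\end{equation}
\end{lemma}

\begin{proof}
By induction, the bound on the loads holds at the start of round $t$. Fix a point $z$. A small set has at most $2^{k-1}$ subsets containing $z$, so $\sum_{B\ni z}M_B\le2^{k-1}M_{\{z\}}\le2^{k+1}\tau$. Every retired set has load at least $\theta_k=1/\kappa$. Hence $z$ is adjacent to at most $k2^{k+1}\tau\kappa\le\kappa$ points. Lemma~\ref{lem:parseval}, with $\Delta=\kappa$ and $\eta=\lambda/\kappa$, now gives \eqref{eq:levels}. In round $t$, the load of a previously retired set does not change, since none of its supersets is free. Any other set starts the round with load at most $3\theta_{|B|}$ and gains at most $\lambda\le\theta_{|B|}$.
\end{proof}

\subsubsection{Privacy analysis of \texttt{RetireVote}}

\begin{theorem}\label{thm:votePrivacy}
The following hold for every analyst who chooses the queries adaptively.
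\begin{enumerate}
\item If $S^1=S^0+z$ and $|S^1|\le N$, then the analyst's views in the executions on $S^0$ and on $S^1$ are $(1,\zeta)$-indistinguishable.
\item Suppose that $\lambda\le\eps\kappa^{-2}$, where $\eps\le1$. Fix $S$ and a round $i$ whose answer is withheld. Then the analyst's views when $f_i$ is delivered, and when it is replaced with the zero function, are $(\eps,\zeta)$-indistinguishable.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that the analyst is deterministic. We begin with Item~1, using superscripts to distinguish the two executions. Let $\zeta'=2TN^ke^{-L}$.

\paragraph{The transcript.}
Only execution $1$ uses the numbers $u_{B,t}$ with $z\in B$. Draw them all in advance. Except with probability $\zeta'$, they all lie in $(\varphi(-L),\varphi(L))$, in which case the corresponding tests cannot be faulty. Fix such values.

Let the {\em transcript} consist of the answers and of the outcomes of the tests of all sets $B\subseteq S^0$. A prefix of the transcript determines the states of both executions. These states agree on which subsets of $S^0$ are retired, and so by \eqref{eq:G},
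\begin{equation}\label{eq:difference}
G^1_{A,t}-G^0_{A,t}=G^1_{A+z,t}\qquad\text{for all }A\subseteq S^0 .
\end{equation}
We {\em cut} the transcript at the end of the first round in which, according to the state of execution $1$, either a test is faulty, or some small $B\subseteq S^0$ remains unretired although the sum of its values $\varphi(a^1_{B,t})$ exceeds $L$. For a fixed $B$, the latter has probability at most $e^{-L}$ in execution $1$. This follows from the maximal inequality for the nonnegative martingale $\mathbf 1[B\notin\HHH]\prod_t(1-\varphi(a^1_{B,t}))^{-1}$, which has mean one. So execution $1$ is cut with probability at most $\zeta'$.

Fix any transcript, ending at the cut if there is one. Sums over $t$ below range over its rounds. Lemma~\ref{lem:invariant} applies to execution $1$ in all of these rounds. Also, for every small $B\subseteq S^0$, the sum of $\varphi(a^1_{B,t})$ over the tests of $B$ is at most $L+1\le2L$.

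\paragraph{Comparing the loads.}
For a small $B\subseteq S^0$, define
$$Y_B=\sum_t\ \sum_{B\subseteq A\subseteq S^0,\ |A|\le k}\kappa^{|A|+1}\big(G^1_{A+z,t}\big)^2 .$$
Each set $A$ appears for fewer than $2^k$ sets $B$. Terms with $|A|<k$ are counted in the load of $\{z\}$, and terms with $|A|=k$ are bounded by \eqref{eq:levels} with $j=k+1$. Therefore,
\begin{equation}\label{eq:Y}
\sum_BY_B\le2^k(4\tau+T\lambda^{k+1})\le5\cdot2^k\tau=\frac5{2^{13}L^4}.
\end{equation}
Fix $B$ and a round $t$, and let $\theta=\theta_{|B|}$. Let $\mathbf g^b$ be the vector with entries $\kappa^{|A|/2}G^b_{A,t'}$, for $t'\le t$ and small $A$ with $B\subseteq A\subseteq S^0$. The loads tested in round $t$ are
$$M^0_B=\|\mathbf g^0\|^2\qquad\text{and}\qquad M^1_B=\|\mathbf g^1\|^2+w,$$
where $w=M^1_{B+z}$ if $|B|<k$, and $w=0$ otherwise. We have $w\le Y_B$. Since $\theta_{j+1}=\theta_j^2$, we also have $w\le4\theta^2$, and hence $w\le2\theta\sqrt{Y_B}$. Next, $\|\mathbf g^1\|^2\le4\theta$, and \eqref{eq:difference} gives $\|\mathbf g^1-\mathbf g^0\|^2\le Y_B/\kappa\le\theta Y_B$. As $Y_B\le1$,
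$$|M^1_B-M^0_B|\le w+2\|\mathbf g^1\|\cdot\|\mathbf g^1-\mathbf g^0\|+\|\mathbf g^1-\mathbf g^0\|^2\le7\theta\sqrt{Y_B}.$$
Consequently $|a^0_{B,t}-a^1_{B,t}|\le7L\sqrt{Y_B}\le1/(2L)$.

\paragraph{The total cost.}
By \eqref{eq:Y}, the tests cost at most $2L\cdot49L^2\sum_BY_B\le490/(2^{13}L)$. By \eqref{eq:difference} with $A=\emptyset$, the answers cost $32L\sum_t(G^1_{\{z\},t})^2\le128L\tau\le32/(2^{13}L)$. The total is below $1/(12L)$, so by Lemma~\ref{lem:filter} the cut transcripts are $(1,e^{-L/2})$-indistinguishable.

In particular, execution $0$ is cut with probability at most $e\zeta'+e^{-L/2}$. The full transcripts are thus $(1,e\zeta'+2e^{-L/2})$-indistinguishable. Removing the assumption on the numbers $u_{B,t}$ changes execution $1$ by at most $\zeta'$ in statistical distance. The final additive term is at most $2e\zeta'+2e^{-L/2}\le\zeta$, which proves Item~1.

\paragraph{A hidden query.}
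For Item~2, let execution $1$ be the one that receives $f_i$. The transcript now consists of all test outcomes and all answers but the $i$th, and it is cut by the same rule. Given the transcript, the two executions have the same family $\HHH$, and hence the same values $G_{A,t}$ for $t\ne i$. So the answers cost nothing. The loads differ only by the increments of round $i$, which sum to at most $2^k\lambda$ by \eqref{eq:levels}. Therefore,
$$\sum_B\max_t|a^0_{B,t}-a^1_{B,t}|\le L\kappa2^k\lambda\le\eps L2^k\tau=\frac{\eps}{2^{13}L^3}.$$
The tests cost at most $2L$ times the square of this quantity. So Lemma~\ref{lem:filter} applies with parameter $\eps$, and we remove the cut as before.
\end{proof}

\subsubsection{Utility analysis of \texttt{RetireVote}}

For every multiset $U$ of labeled examples, fix a concept $h_U\in C$, which is consistent with $U$ whenever such a concept exists. To {\em predict} the label of $x$, we give \texttt{RetireVote} the query $f_x(U)=h_U(x)$, and return $1$ iff the answer is at least $1/2$. On $\bot$ we give it the zero function. In this way, the state at the start of each round defines a randomized hypothesis.

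\begin{lemma}\label{lem:voteUtility}
Suppose that $S$ is labeled by $c'\in C$ and contains an $\alpha'$-representative subset $I$ with $|I|\ge m$. Let the queries be generated as in Definition~\ref{def:utility}, where here we also allow $\gamma=0$. Put $V=2(1-\gamma+21\alpha')T+L$, and assume that
\begin{equation}\label{eq:utility}
e^L\ge\max\{N+1,1/\alpha'\},\qquad q\alpha'm\ge4dL,\qquad k\kappa\lambda V\le\alpha'm .
\end{equation}
Then, with probability at least $1-\zeta$, all $T$ hypotheses have error at most $85\alpha'$ with respect to $c'$ and $\DDD$.
\end{lemma}

\begin{proof}
Call round $t$ {\em healthy} if no earlier test was faulty and $\sum_{t'<t}v_{t'}\le V$. Consider the start of a healthy round. By \eqref{eq:levels}, the loads of the singletons sum to at most $k\lambda V$. Every retired singleton has load at least $\tau\ge1/\kappa$, so there are at most $k\kappa\lambda V\le\alpha'|I|$ of them.

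By Lemmas~\ref{lem:invariant} and~\ref{lem:shearer}, with $r=q$ and $W=S$, there is a single distribution $\mu$ such that the vote on every $x$ is $G_\emptyset(x)=\E_{U\sim\mu}[h_U(x)]$. The concept $h_U$ agrees with $c'$ on $U$. Thus, if it disagrees with $c'$ on more than $2\alpha'|I|$ points of $I$, then $U$ misses all of these points, and at least $\alpha'm$ of them are not retired singletons. By a union bound over the labelings of $I$, this has probability at most $(N+1)^de^{-q\alpha'm/2}\le e^{-L}\le\alpha'$. Since $I$ is representative,
\begin{equation}\label{eq:average}
\E_{x\sim\DDD}|G_\emptyset(x)-c'(x)|=\E_{U\sim\mu}[\error_\DDD(c',h_U)]\le21\alpha'.
\end{equation}
A wrong prediction requires either $|G_\emptyset(x)-c'(x)|\ge1/4$, or noise of at least $1/4$ in the wrong direction. By Markov's inequality and the Gaussian tail bound, the hypothesis of a healthy round has error at most $84\alpha'+e^{-L}\le85\alpha'$.

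It remains to show that all rounds are healthy. Let $v'_t=v_t$ in healthy rounds and $v'_t=0$ otherwise. In a healthy round $0\le v_t\le|G_\emptyset(x_t)-c'(x_t)|\le1$. So by \eqref{eq:average}, the expectation of $v'_t$ given the past is at most $1-\gamma+21\alpha'$. As $e^v\le1+2v$ on $[0,1]$, we get $\E[\exp(\sum_tv'_t)]\le e^{V-L}$. Hence, except with probability $e^{-L}+TN^ke^{-L}\le\zeta$, we have $\sum_tv'_t\le V$ and no test is faulty. In this case every round is healthy, by induction on $t$.
\end{proof}

\section{A New Generic Construction for PERP}

We now chain executions of \texttt{RetireVote}, following the phase structure of \cite{NNSY}. After each phase, a subsample of its queries is labeled using the exponential mechanism \cite{MT}, as in \cite{BNS}. These steps have constant privacy loss, which the subsampling reduces to $\eps$, as in \cite{KLNRS}. The result is algorithm \texttt{GenericPERP}.

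\begin{theorem}\label{thm:main}
Let $C$ have VC dimension $d\ge1$, let $\alpha,\beta,\gamma,\eps,\delta\in(0,1]$, and let $k\ge2$ be an integer. Put
$$R=\frac{1-\gamma+\alpha}{\alpha\gamma\eps}+\left(\frac d{\alpha\gamma\eps}\right)^{1/k}\qquad\text{and}\qquad\ell=\ln\frac{2d}{\alpha\beta\gamma\eps\delta}.$$
Then \texttt{GenericPERP} is a truly everlasting $(\alpha,\beta,\gamma,\eps,\delta,n)$-PERP for $C$, with
$$n=\frac{dR}{\alpha\eps}\cdot(2^k\ell)^{O(2^k)},$$
where the hidden constant is absolute.
\end{theorem}

Theorem~\ref{thm:intro} follows, because $R\le3d^{1/k}/(\alpha\gamma\eps)$ in general and $R\le2(d/\alpha)^{1/k}/\eps$ for $\gamma=1$. For its last claim, take $k=\lfloor\frac12\log_2\ln d\rfloor$ for large $d$. With the other parameters fixed, this gives $(2^k\ell)^{O(2^k)}=\exp(O(\sqrt{\ln d}\,\ln\ln d))$.

\begin{algorithm}[ht]
\caption{\texttt{GenericPERP}}
{\bf Input:} A labeled dataset $S$ and parameters $\alpha,\beta,\gamma,\eps,\delta,k$.

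{\bf Notation:} Let $K$ be a sufficiently large absolute constant, and let $\pi=\eps/30$. For $p\ge1$, let $L_p=pK4^k\ell$ and $\kappa_p=(2^{k+13}L_p^4)^{2^{k-1}}$, and set
$$\alpha_p=\frac\alpha{\kappa_p},\quad\lambda_p=\frac1{R\kappa_p^4},\quad m_p=\frac{dR\kappa_p^8}\alpha,\quad T_p=\left\lceil\frac{2m_{p+1}}{\pi\gamma}\right\rceil,\quad n=\left\lceil\frac{2m_1}\pi\right\rceil.$$
\begin{enumerate}[itemsep=0pt]
\item Discard any entries of $S$ after the first $n$. Put each remaining entry in $S_1$ independently with probability $\pi$.
\item For phase $p=1,2,3,\dots$:
\begin{enumerate}[itemsep=0pt]
\item\label{step:predict} Start \texttt{RetireVote} on $S_p$ with parameters $k$, $N=T=T_p$, $L=L_p$, and $\lambda=\lambda_p$. Use it to predict in the next $T_p$ rounds.
\item\label{step:sample} Put each query of this phase (other than $\bot$) in $Q_p$ independently with probability $\pi$.
\item\label{step:relabel} For every labeling $y$ of $Q_p$ induced by $C$, let $\score(y)$ be the smallest number of mistakes on $S_p$ among the concepts that induce $y$. Choose $y$ with probability proportional to $e^{-\score(y)}$, and let $S_{p+1}$ be $Q_p$ labeled by $y$.
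\end{enumerate}
\end{enumerate}
\end{algorithm}

The value of $n$ is as stated in the theorem. Since $n\le T_1\le T_2\le\cdots$, we always have $|S_p|\le T_p$. Note that $\kappa_p$ is the value of $\kappa$ in phase $p$. We similarly write $\tau_p,q_p,\zeta_p$.

\begin{lemma}\label{lem:parameters}
For every phase $p$, we have $\lambda_p\le\frac\eps2\kappa_p^{-2}$ and $\zeta_p\le\beta\delta/(2^{p+3}T_p)$. Conditions \eqref{eq:standing} hold, and so do conditions \eqref{eq:utility} with $\alpha'=\alpha_p$ and $m=m_p$.
\end{lemma}

\begin{proof}
The bound on $\lambda_p$ follows from $R\ge1/\eps$. For large $K$ we have $L_p\ge256$, and so $m_{p+1}/m_p\le(2^{32})^{2^{k-1}}\le\kappa_p/61$. Hence
\begin{equation}\label{eq:T}
T_p\le\frac{61m_{p+1}}{\gamma\eps}\le\frac{\kappa_pm_p}{\gamma\eps}=\frac{dR\kappa_p^9}{\alpha\gamma\eps}.
\end{equation}
Since $R^k\ge d/(\alpha\gamma\eps)$ and $k\ge2$, this gives $T_p\lambda_p^{k+1}\le\kappa_p^{9-4(k+1)}\le\tau_p$. This proves \eqref{eq:standing}.

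By \eqref{eq:T} and $R\le3d/(\alpha\gamma\eps)$, we have $\ln T_p=O(\ell+2^k\ln L_p)$. Thus
$$\ln\frac{20\cdot2^{p+3}\,T_p^{k+2}}{\beta\delta}=O\big(p+k\ell+k^22^k+k2^k\ln(pK\ell)\big),$$
which is at most $L_p/2$ for large $K$. This is the bound on $\zeta_p$. It also shows that $e^{L_p}\ge T_p+1\ge1/\alpha_p$, the first condition in \eqref{eq:utility}. For the second, $q_p\alpha_pm_p=d\kappa_p/8\ge4dL_p$. For the third, $42\alpha_p\le\alpha$ and $L_p\le\alpha T_p$ imply $V\le3(1-\gamma+\alpha)T_p$. So by \eqref{eq:T} and the definition of $R$,
$$k\kappa_p\lambda_pV\le\frac{3k}{\kappa_p^2}\cdot\frac{1-\gamma+\alpha}{R\gamma\eps}\cdot m_p\le\frac{3k}{\kappa_p^2}\cdot\alpha m_p\le\alpha_pm_p.$$
This completes the proof.
\end{proof}

\subsection{Privacy analysis of \texttt{GenericPERP}}

\begin{theorem}\label{thm:privacy}
\texttt{GenericPERP} is $(\eps,\bdelta)$-private for a function $\bdelta$ with $\sum_i\bdelta(i)\le\delta$.
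\end{theorem}

\begin{proof}
Let $\bdelta(0)=\zeta_1$, and let $\bdelta(i)=\zeta_p+\zeta_{p+1}$ if round $i$ belongs to phase $p$. By Lemma~\ref{lem:parameters}, $\sum_i\bdelta(i)=\zeta_1+\sum_pT_p(\zeta_p+\zeta_{p+1})\le\delta$.

Fix $i$. We may assume that the adversary is deterministic and that the game ends at the end of a phase. We may also assume that it always challenges in round $i$. Indeed, as soon as it decides to do otherwise, it can switch to dummy inputs, with a dummy challenge in round $i$. The event in Definition~\ref{def:privacy} is an event in the view of the modified adversary, and has the same probability. We use two observations.

\begin{enumerate}[label=(\roman*)]
\item\label{obs:insert} {\em Suppose that two executions start phase $p$ with datasets $S_p$ and $S_p+z$, and that no challenge follows. Then the remaining views are $(2,\zeta_p)$-indistinguishable.} By Theorem~\ref{thm:votePrivacy}, the predictions in Step~\ref{step:predict} are $(1,\zeta_p)$-indistinguishable. Given these predictions, $Q_p$ has the same distribution in both executions. Inserting $z$ raises every score by $0$ or $1$, so Step~\ref{step:relabel} is $(1,0)$-DP. Later phases depend on $S_p$ only through $S_{p+1}$.

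\item\label{obs:sample} {\em If $P^+\approx_{(\ln15,\zeta)}P$, then $(1-\pi)P+\pi P^+\approx_{(\eps/2,\pi\zeta)}P$.} This holds because both $1+14\pi$ and $1/(1-\pi)$ are at most $e^{\eps/2}$.
\end{enumerate}

\paragraph{A challenge in the training set ($i=0$).}
By \ref{obs:insert} and \ref{obs:sample}, inserting one entry into the truncated training set gives $(\eps/2,\pi\zeta_1)$-indistinguishable views. The truncations of $S^0$ and $S^1$ differ by at most one deletion followed by one insertion. So the views are $(\eps,(1+e^{\eps/2})\pi\zeta_1)$-indistinguishable, and $(1+e^{\eps/2})\pi\le1$.

\paragraph{A challenge query $x$ in phase $p$.}
The two executions coincide before phase $p$, so fix everything up to that point. By Item~2 of Theorem~\ref{thm:votePrivacy}, the predictions that the adversary sees during phase $p$ are $(\eps/2,\zeta_p)$-indistinguishable. Fix these predictions, which also fixes the queries of the phase. Fix also the set $Q$ of non-challenge queries selected in Step~\ref{step:sample}. Let $P$ and $P^+$ be the distributions of the remaining view when $Q_p=Q$ and when $Q_p=Q+x$, respectively. They do not depend on the final state of \texttt{RetireVote}, which is discarded. The remaining view has distribution $P$ if $b=0$, and $(1-\pi)P+\pi P^+$ if $b=1$.

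Every labeling $y$ of $Q$ induced by $C$ has one or two extensions to $Q+x$, and the smallest score of an extension equals $\score(y)$. The total weight of the extensions is therefore between $e^{-\score(y)}$ and $2e^{-\score(y)}$. So the presence of $x$ changes the probability that $Q$ is labeled by $y$ by a factor of at most $2$. Given $y$, and whichever label $x$ gets, the two versions of $S_{p+1}$ differ by one insertion. By \ref{obs:insert} and composition, $P^+\approx_{(2+\ln2,\zeta_{p+1})}P$. As $2e^2<15$, observation \ref{obs:sample} applies. Composing with phase $p$ shows that the entire views are $(\eps,\zeta_p+\zeta_{p+1})$-indistinguishable.
\end{proof}

\subsection{Utility analysis of \texttt{GenericPERP}}

Together with Theorem~\ref{thm:privacy}, the following completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:utility}
\texttt{GenericPERP} is an $(\alpha,\beta,\gamma,n)$-everlasting robust predictor for $C$.
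\end{theorem}

\begin{proof}
Let $c_1=c$ be the target concept, and let $c_{p+1}$ be a concept attaining the score of the labeling chosen in phase $p$. Then $S_p$ is labeled by $c_p$ for every $p$. Let $I_1=S_1$, and for $p\ge2$ let $I_p\subseteq S_p$ consist of the legitimate queries in $Q_{p-1}$. We consider three events for each $p$.

\begin{enumerate}
\item {\em $|I_p|\ge m_p$ and $I_p$ is $\alpha_p$-representative.} The adversary has no effect on which rounds are legitimate, on their queries, or on the subsampling. So $|I_p|$ is binomial with mean at least $2m_p$, and given its size, the points of $I_p$ are i.i.d.\ from $\DDD$. Note that $\alpha_pm_p\ge dL_p^4$ and $\ln(1/\alpha_p)\le L_p$. By the Chernoff bound and Fact~\ref{fact:vc}, for large $K$ the event fails with probability at most $2e^{-L_p}$.

\item {\em All hypotheses of phase $p$ have error at most $85\alpha_p$ with respect to $c_p$.} Condition on any history up to the start of phase $p$ that satisfies Event~1. By Lemmas~\ref{lem:voteUtility} and~\ref{lem:parameters}, the event fails with probability at most $\zeta_p$.

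\item {\em The labeling chosen in phase $p$ has score at most $(d+1)L_p$.} There are at most $(T_p+1)^d\le e^{dL_p}$ labelings, and the one induced by $c_p$ has score $0$. So the event fails with probability at most $e^{-L_p}$.
\end{enumerate}

All of these events hold together except with probability $\sum_p(\zeta_p+3e^{-L_p})\le2\sum_p\zeta_p\le\beta$. Suppose that they do. Then $c_{p+1}$ and $c_p$ disagree on at most $(d+1)L_p\le2\alpha_p|I_p|$ points of $I_p$, and so $\error_\DDD(c_p,c_{p+1})\le20\alpha_p$. By the triangle inequality, and since $\kappa_j\ge2^{15}j^4$, every hypothesis of phase $p$ has error at most
$$85\alpha_p+20\sum_{j<p}\alpha_j\le85\alpha\sum_{j\ge1}\frac1{\kappa_j}\le\alpha$$
with respect to $c$.
\end{proof}

\begin{remark}\label{rem:finite}
Suppose that there are only $T$ queries, all of them adversarial, and that only the training set needs protection. For constant $k$, run a single phase with
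$$\alpha'=\frac\alpha{85},\qquad\lambda=\kappa^{-2}\min\left\{\sqrt{d/T},\,T^{-1/(k+1)}\right\},\qquad m=\frac{d\kappa^3}{\alpha'\lambda},\qquad N=n=\left\lceil\frac{2m}\pi\right\rceil,$$
and let $L$ be a large enough constant multiple of $\ln\frac{2dT}{\alpha\beta\eps\delta}$, so that $\zeta\le\beta\delta/2$. Conditions \eqref{eq:standing} are immediate. Conditions \eqref{eq:utility} hold with $\gamma=0$, because $q\alpha'm=d\kappa/8$ and because $V\le4LT$ gives $k\kappa\lambda V\le\sqrt{dT}\le\alpha'm$. Events 1 and 2 above give accuracy, and the case $i=0$ of Theorem~\ref{thm:privacy} gives $(\eps,\delta)$-DP. The sample complexity is $\tilde O\big((\sqrt{dT}+dT^{1/(k+1)})/(\alpha\eps)\big)$.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ABLMM} N.~Alon, M.~Bun, R.~Livni, M.~Malliaris, and S.~Moran. Private and online learnability are equivalent. {\em J.~ACM}, 2022.
\bibitem{BTT} R.~Bassily, O.~Thakkar, and A.~Thakurta. Model-agnostic private learning. {\em NeurIPS}, 2018.
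\bibitem{BNS} A.~Beimel, K.~Nissim, and U.~Stemmer. Learning privately with labeled and unlabeled examples. {\em Algorithmica}, 2021.
\bibitem{BB} F.~Bencs and P.~Buys. Optimal zero-free regions for the independence polynomial of bounded degree hypergraphs. arXiv:2306.00122, 2023.
\bibitem{Blanc} G.~Blanc. Subsampling suffices for adaptive data analysis. {\em STOC}, 2023.
\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik-Chervonenkis dimension. {\em J.~ACM}, 1989.
\bibitem{BNSV} M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan. Differentially private release and learning of threshold functions. {\em FOCS}, 2015.
\bibitem{DF} C.~Dwork and V.~Feldman. Privacy-preserving prediction. {\em COLT}, 2018.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. {\em TCC}, 2006.
\bibitem{EHKV} A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant. A general lower bound on the number of examples needed for learning. {\em Information and Computation}, 1989.
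\bibitem{FZ} V.~Feldman and T.~Zrnic. Individual privacy accounting via a R\'enyi filter. {\em NeurIPS}, 2021.
\bibitem{GMPST} D.~Galvin, G.~McKinley, W.~Perkins, M.~Sarantis, and P.~Tetali. On the zeroes of hypergraph independence polynomials. arXiv:2211.00464, 2022.
\bibitem{KMS} H.~Kaplan, Y.~Mansour, and U.~Stemmer. The sparse vector technique, revisited. {\em COLT}, 2021.
\bibitem{KLNRS} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? {\em FOCS}, 2008.
\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. {\em FOCS}, 2007.
\bibitem{NB} A.~Nandi and R.~Bassily. Privately answering classification queries in the agnostic PAC model. {\em ALT}, 2020.
\bibitem{NNSY} M.~Naor, K.~Nissim, U.~Stemmer, and C.~Yan. Private everlasting prediction. {\em NeurIPS}, 2023.
\bibitem{NRS} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. {\em STOC}, 2007.
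\bibitem{OD} R.~O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{SS} M.~Sadigurschi and U.~Stemmer. On the sample complexity of privately learning axis-aligned rectangles. {\em NeurIPS}, 2021.
\bibitem{ScottSokal} A.~Scott and A.~Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. {\em J.~Statistical Physics}, 2005.
\bibitem{Shearer} J.~Shearer. On a problem of Spencer. {\em Combinatorica}, 1985.
\bibitem{Ste} U.~Stemmer. Private truly-everlasting robust-prediction. {\em ICML}, 2024. arXiv:2401.04311.
\bibitem{Yan} C.~Yan. Private prediction via shrinkage. arXiv:2602.05219, 2026.
\end{thebibliography}

\end{document}
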